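# A Dichotomy for Exact Task Composition in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot composition obtains the optimal value function of a new task from value functions learned for other tasks. It is exact for goal-reaching tasks in deterministic MDPs, and Terrés-Caballero and van Hoof (2026) ask how many value functions it requires in stochastic ones. We answer this for every class of MDPs specified by its permitted one-step dynamics. With $n$ goals, either $n+1$ value functions determine all $2^n$ Boolean tasks, or at least $2^n-1$ are needed, whatever the composition rule. The result also covers risk-sensitive control, robust control and games. The first case occurs exactly when the Bellman backups are all max-plus linear, all min-plus linear, all affine, or all undiscounted log-sum-exp at one temperature. In every other class, the optimal values of any $m$ inequivalent tasks can be varied independently in an environment of polynomial size. For undiscounted MDPs with finite action sets, even constant accuracy then requires exponentially many bits at a single state.

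## 1 Introduction

An agent that has solved several tasks in one environment should be able to solve related tasks without learning again. The Boolean Task Algebra (BTA) of Nangue Tasse et al. (2020) achieves this for goal-reaching tasks with deterministic transitions. Developing an observation of Nangue Tasse et al. (2022), Terrés-Caballero and van Hoof (2026) show that two value-function slices per goal suffice for all sets of desired goals. They then ask how many value functions are needed under stochastic transitions. They exhibit an MDP, with exponentially many actions, in which every nonempty goal set has its own optimal action.

This example does not settle the question, and its authors note that special stochastic cases do compose. Indeed, a one-step linearly solvable MDP also has a different optimal action for each nonempty goal set, yet it composes exactly from $n+1$ value functions (Todorov, 2009). One could therefore hope for further formulas, suited to slippery transitions, other regularizers or risk-sensitive objectives, perhaps using $n^2$ or $n^{10}$ value functions.

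We prove that there are no further formulas. Outside the known cases, the value of a task is not determined by the values of any finite collection of essentially different tasks.

**Contributions.**

1. We classify the dynamics that admit exact composition. The number of value functions required is at most $n+1$ or at least $2^n-1$ (Theorem 2). No assumption is made about the composition rule.
2. We derive this from an independence theorem with environments of polynomial size (Theorem 1). It also rules out exact composition of actions with bounded lookahead, and exact decoding from small continuous representations (Corollaries 1 and 2).
3. For undiscounted finite-action MDPs, we show that every class on the hard side can approximate every finite acyclic MDP. The failure therefore persists at constant accuracy (Theorem 3).

## 2 Related work

**Exact and approximate composition.** The positive cases are known. Deterministic control obeys Maslov's max-plus superposition principle (see Litvinov, 2012). Values of uncontrolled chains are linear in the reward (Dayan, 1993). Linearly solvable MDPs compose after exponentiation (Todorov, 2009; van Niekerk et al., 2019; Infante et al., 2022). Dvijotham and Todorov (2011) extend the last family to risk-sensitive control and ask whether their extension is the most general linearly solvable family. For other dynamics, Barreto et al. (2017), Nangue Tasse et al. (2022) and Adamczyk et al. (2023) bound the error of particular composition rules. Our theorem is a converse to the exact results.

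**Earlier characterizations and methods.** Linear and exponential functions characterize the translation-equivariant quasi-arithmetic means (Nagumo, 1930). Rowland et al. (2019) and Marthe et al. (2023) characterize the statistics of a single task's return that dynamic programming can evaluate or optimize. These results do not concern relations between the optimal values of different tasks.

Our main tool is Schwartz's (1947) theorem on translation-invariant spaces, which is also used in neural network approximation (Pinkus, 1999). Raising a rank one unit at a time follows the pattern of Krener's (1974) accessibility argument. One case uses the standard max-min representation of monotone translation-equivariant maps (Rubinov and Singer, 2001). The final counting step in Theorem 3 is the packing argument used for sketching valuations (Badanidiyuru et al., 2012).

## 3 Framework for task composition

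**Backups and assumptions.** A *backup* with $k$ outcomes is a map $T:\mathbb R^k\to\mathbb R$ that is nondecreasing in each argument and satisfies $T(v+c\mathbf 1)=T(v)+c$. Such a map is 1-Lipschitz in the maximum norm. An *MDP backup* has the form

$$T(v)=\max_{(p,r)\in A}\,(r+p\cdot v),$$

where $A$ is a nonempty compact set of actions, each consisting of a distribution $p$ on the outcomes and a reward $r$. Regularized MDPs are included by treating mixed strategies as actions.

A *section* of $T$ is a function $f(t)=T(v+te_i)$ with $v$ and $i$ fixed. We assume throughout that every section is a difference of two convex functions. This is automatic for MDP backups, which are convex. It also holds for finite maxima and minima of convex, concave or $C^2$ backups, and for semialgebraic backups. These cover the usual risk-sensitive, robust and game-theoretic models.

**Classes and environments.** A *class* consists of a nonempty set $\mathcal T$ of backups and a discount $\gamma\in(0,1]$. An *environment* of the class is a finite acyclic directed graph whose terminal states form the goal set $\mathcal G$, with $|\mathcal G|=n$. Each other state $s$ has a backup $T_s\in\mathcal T$, successors $s_1,\dots,s_k$ that need not be distinct, and real edge rewards $c_1,\dots,c_k$. The *size* of an environment is its number of nonterminal states. Restricting to acyclic environments only strengthens the lower bounds.

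**Tasks.** As in the BTA, tasks differ only in their terminal rewards. A *task* is a vector $w\in\mathbb R^{\mathcal G}$, with optimal value function

$$V_w(g)=w(g),\qquad V_w(s)=T_s\big(c_1+\gamma V_w(s_1),\dots,c_k+\gamma V_w(s_k)\big).$$

Fix $r_\varnothing<r_{\mathcal U}$. The *Boolean task* $S\subseteq\mathcal G$ pays $r_{\mathcal U}$ on $S$ and $r_\varnothing$ elsewhere. We write $V_S$ for its value function. A goal slice of an extended value function is also the value function of a task, namely one that assigns a penalty to all goals but one.

Two tasks are *equivalent* if they are equal, or if $\gamma=1$ and they differ by a constant. In the latter case their value functions differ by that constant.

**Composition.** We place no restriction on how learned values are combined.

**Definition 1.** A finite library $\mathcal L$ of tasks *determines* a task $u$ if there is a function $\Gamma$ such that

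$$V_u(s)=\Gamma\big((V_w(s))_{w\in\mathcal L}\big)$$

at every state of every environment of the class.

As in the BTA, the rule reads the values at the current state. This distinguishes composition from recovering a model from all the stored values (Letcher et al., 2026) and planning in it.

## 4 A dichotomy for composition

We first describe the classes in which composition is known to be exact.

**Definition 2.** A backup has *index* $\eta\in[-\infty,\infty]$ if it has the form

$$
T(v)=\begin{cases}
\max_{i\in I}(v_i+b_i) & \eta=\infty,\\
\min_{i\in I}(v_i+b_i) & \eta=-\infty,\\
b+\sum_i p_iv_i & \eta=0,\\
b+\eta^{-1}\log\sum_i p_ie^{\eta v_i} & \text{otherwise},
\end{cases}
$$

where $I$ is nonempty and $p$ is a probability vector. A class is *linear* if its backups have a common index $\eta$ such that $\eta\in\{0,\pm\infty\}$ or $\gamma=1$. Otherwise it is *nonlinear*.

**Proposition 1.** *(Known; proof in Appendix A.1.)* In a linear class, $n+1$ tasks determine all Boolean tasks. Specifically,

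$$V_S=\max_{g\in S}V_{\{g\}}\quad(\eta=\infty,\ S\ne\varnothing),\qquad V_S=\min_{g\notin S}V_{\mathcal G\setminus\{g\}}\quad(\eta=-\infty,\ S\neq\mathcal G).$$

For finite $\eta$, with $\psi(t)=t$ if $\eta=0$ and $\psi(t)=e^{\eta t}$ otherwise,

$$\psi(V_S)=\psi(V_\varnothing)+\sum_{g\in S}\big(\psi(V_{\{g\}})-\psi(V_\varnothing)\big).\tag{1}$$

In every other class, optimal values are locally unconstrained.

**Theorem 1.** *(Proof in Appendix A.4.)* Fix a nonlinear class and $K>0$. There is a constant $C$ with the following property. Let $W$ be any set of $m$ pairwise inequivalent tasks on $n$ goals, with $\|w-w'\|_\infty\le K$ for all $w,w'\in W$. Then there are an environment of size at most $Cm(m+n)$, with edge rewards depending affinely on $\theta\in\mathbb R^m$, and a state $s$ such that

$$\Phi(\theta)=\big(V_w(s)\big)_{w\in W}$$

has an invertible derivative at $0$. The image of $\Phi$ contains a neighbourhood of $\Phi(0)$. If the tasks are Boolean, size $Cmn$ suffices.

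The proof raises the rank of $\Phi$ one unit at a time. If no small addition to the environment raises it, then the translates of one fixed function satisfy many linear relations. Schwartz's theorem turns these into a single linear relation among the values, or among their exponentials, that holds in all small environments. In a nonlinear class, a second use of Schwartz's theorem produces a relation involving fewer tasks. Repeating this step gives a contradiction.

**Theorem 2.** *(Proof in Appendix A.5.)* In a nonlinear class, a library determines a task if and only if it contains an equivalent task. Consequently, the smallest library that determines all Boolean tasks has size

$$
\begin{cases}
\text{at most } n+1 & \text{if the class is linear},\\
2^n-1 & \text{if it is nonlinear and }\gamma=1,\\
2^n & \text{if it is nonlinear and }\gamma<1.
\end{cases}
$$

Only edge rewards vary in Theorem 1. The lower bound therefore holds even if the rule is given the whole graph and all transition probabilities.

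**Can actions be composed when values cannot?** They cannot, even if the agent sees all the library's Q-values and looks ahead a fixed number of steps.

**Corollary 1.** *(Proof in Appendix A.5.)* Consider a nonlinear class of MDP backups, a library $\mathcal L$, a task $u$ equivalent to no member of $\mathcal L$, and $d\ge1$. There are two environments with the same graph and backups, and a state $s$, such that:

1. edge rewards and library values agree at all states within $d$ steps of $s$;
2. no action at $s$ is optimal for $u$ in both environments.

**Can other representations do better?** One might store learned features in place of value functions. The same count applies.

**Corollary 2.** *(Proof in Appendix A.5.)* In a nonlinear class, suppose that each state of each environment of size at most $N$ is encoded by a vector in $\mathbb R^d$, from which one decoder recovers all Boolean values exactly. Suppose that either the encoding is continuous in the edge rewards, or the decoder is Lipschitz on each of countably many sets covering its domain. Then

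$$d\ge\min\big\{2^n-1,\ \lfloor N/(Cn)\rfloor\big\},$$

where $C$ is the constant of Theorem 1 for $K=r_{\mathcal U}-r_\varnothing$.

When the number of outcomes is bounded, the entire environment has only $O(N)$ edge rewards. Until the bound reaches $2^n-1$, a single state must therefore store that many numbers, up to a factor $O(n)$.

**How large is the failure?** Theorem 1 does not bound the size of its neighbourhood. For undiscounted finite-action MDPs, the uncertainty can span almost the whole reward range.

**Theorem 3.** *(Proof in Appendix A.6.)* Consider a nonlinear class of finite-action MDP backups with $\gamma=1$.

1. The optimal value at any state of any finite acyclic undiscounted MDP can be approximated arbitrarily well by an environment of the class, uniformly over any bounded set of tasks.
2. Fix $\varepsilon<1/2$. Any encoding of states from which one decoder recovers all Boolean values within $\varepsilon(r_{\mathcal U}-r_\varnothing)$ requires $2^{\Omega(n)}$ bits at some state of some environment.

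## 5 Consequences for standard models

**Applying the criterion.** A section of a backup in Definition 2 is affine, or has a single corner between slopes $0$ and $1$, or has a logistic derivative with rate $\eta$. This makes nonlinearity easy to check. In the table, $\gamma=1$ unless stated otherwise.

| Model | Value functions needed |
|---|---|
| Deterministic MDPs, any $\gamma$ | at most $n+1$ |
| Uncontrolled chains, any $\gamma$ | at most $n+1$ |
| Linearly solvable MDPs at one temperature | at most $n+1$ |
| The same backups with $\gamma<1$ | $2^n$ |
| The same backups with two temperatures | $2^n-1$ |
| Four moves with slip probability $0<p<3/4$ | $2^n-1$ |
| The same moves with entropy regularization | $2^n-1$ |
| Deterministic MDPs with a quadratic regularizer | $2^n-1$ |
| Deterministic turn-based zero-sum games | $2^n-1$ |

For example, the slip model of Terrés-Caballero and van Hoof has backup $(1-4p/3)\max_i v_i+(p/3)\sum_i v_i$. Its sections have slopes $p/3$ and $1-p$. An arbitrarily small slip probability thus moves the class to the hard side.

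**The scope of linearly solvable control.** Suppose that an injective change of variables $z=\psi(V)$ makes all Bellman equations of a class affine. Then (1) holds, so Theorem 2 with $n=3$ shows that the class is linear. The same conclusion follows from any exact composition rule with fewer than $2^n-1$ tasks, for even one $n$. The problems of Dvijotham and Todorov (2011) with parameter $\alpha$ have index $1-\alpha$. At the level of Bellman backups, their family and its two limits are therefore the only exactly composable ones.

## 6 Conclusion

Exact task composition is possible precisely in the linear classes of Definition 2. In all other classes, no finite library determines an inequivalent task.

The lower bounds allow arbitrary graphs and task-independent edge rewards. They do not say that each particular environment is hard, and they leave open what happens on planar maps with a constant step cost. We also do not classify approximate composition beyond the setting of Theorem 3.

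## A Proofs

### A.1 Recognizing linear classes

*Proof (Proposition 1).* Each identity holds at the goals. The map from successor values to $V(s)$ commutes with maxima when $\eta=\infty$ and with minima when $\eta=-\infty$. In the remaining cases it is affine in the variables $\psi(V)$. The identities follow by induction along the graph. ∎

From now on the class is nonlinear, and a section means a section of one of its backups. Sections are nondecreasing and 1-Lipschitz. If $f$ is a section, so is $f(\cdot+c)+c'$. We use the following terms.

- A *probe* is a function $\chi(t)=e^{\zeta t}$ or $\chi(t)=\zeta t$, with $\zeta\in\mathbb C\setminus\{0\}$. No probe is constant on an interval.
- A section $f$ is *$\chi$-linear* if $\chi\circ f\in\operatorname{span}\{1,\chi\}$.
- A function is *mixing* on an interval if its difference quotients there lie in $[\kappa,1-\kappa]$ for some $\kappa>0$.
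- A *max corner* is a section equal to $\max(t,0)$ near $0$. A *min corner* is a section equal to $\min(t,0)$ near $0$.

**Lemma 1.**

1. Some section $f_*$ has $f_*(0)=0$ and is not affine on any neighbourhood of $0$.
2. For each probe $\chi$, some section is not $\chi$-linear, or some section is not $\chi(\gamma\,\cdot)$-linear.
3. Either some section is mixing on an interval, or there are both a max corner and a min corner.

*Proof.* (1) If all sections are affine, each backup is a polynomial of degree at most one in each variable. Its partial derivatives are bounded and hence constant, so it has index $0$. Thus some section is not affine. It fails to be locally affine at some point, which we translate to the origin.

(2) Suppose that $f_*$ is $\chi$-linear, since otherwise we are done. As $f_*$ is continuous and not affine, we must have $\chi(t)=e^{\zeta t}$ and $e^{\zeta f_*(t)}=A+Be^{\zeta t}$ with $A,B\ne0$. Then $f_*$ is smooth and

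$$1/f_*'(t)-1=(A/B)e^{-\zeta t}.$$

So $\zeta$ is real and is determined by $f_*$. If $\gamma<1$, it follows that $f_*$ is not $\chi(\gamma\,\cdot)$-linear.

Let $\gamma=1$ and suppose that all sections are $\chi$-linear. For each backup, $e^{\zeta T}$ is then affine in each variable $z_i=e^{\zeta v_i}$, so it is a polynomial in these variables. It is homogeneous of degree one and nondecreasing in each $z_i$. Hence it is linear with nonnegative coefficients. Every backup has index $\zeta$, a contradiction.

(3) The derivative of a section has locally bounded variation. If one of its one-sided limits lies in $(0,1)$, the section is mixing on an interval. Otherwise every section is piecewise affine with slopes $0$ and $1$, and has finitely many pieces on each bounded interval.

Suppose in this case that there is no min corner. Then all sections are convex. Let a backup $T$ be differentiable at $v$. Its partial derivatives lie in $\{0,1\}$ and sum to one, so $\partial_iT(v)=1$ for some $i$. Convexity gives $T(v+te_i)=T(v)+t$ for $t\ge0$, that is,

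$$T\big(v-t(\mathbf 1-e_i)\big)=T(v).$$

For any $u$, the vector $u-(u_i-v_i)\mathbf 1$ dominates $v-t(\mathbf 1-e_i)$ when $t$ is large. Therefore $T(u)-u_i\ge T(v)-v_i$.

Put $b_j=\inf_u(T(u)-u_j)\in[-\infty,\infty)$. We have shown that $T(v)=\max_j(v_j+b_j)$ wherever $T$ is differentiable. Such points are dense, so every backup has index $\infty$, a contradiction. If there is no max corner, apply the same argument to $-T(-v)$. ∎

### A.2 Building gates

A *gate* is an environment with a distinguished state and two terminal states. We regard the value of the distinguished state as a function of the terminal values $x,y$. A gate can be attached to any two existing states. Constants can be added to its inputs and output by changing edge rewards.

For any section $f$, one state computes

$$\gamma y+f\big(\gamma(x-y)\big).\tag{2}$$

Indeed, if $f(t)=T(v+te_i)$, use edge rewards $v$, send outcome $i$ to $x$, and send all other outcomes to $y$. Sending all outcomes to $x$ gives a *corridor state*, which computes $\gamma x$ for suitable rewards.

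When $\gamma=1$, call $h$ a *gate function* if $h(0)=0$ and some gate computes $y+h(x-y)$. Gate functions are nondecreasing and 1-Lipschitz, so $h(t)$ lies between $0$ and $t$. They include $0$ and the identity. If $h,\tilde h$ are gate functions and $f$ is a section, then $h+f(\tilde h-h)-f(0)$ is a gate function.

**Lemma 2.** Let $\gamma=1$ and $L,\rho>0$. There are gate functions $h_0=0,h_1,\dots,h_k=\mathrm{id}$ with $|h_{i+1}-h_i|<\rho$ on $[-L,L]$.

*Proof.* By Lemma 1, some section $f$ is a corner or is mixing near $0$. In both cases there are $\kappa_0\in(0,1]$ and $\rho_0>0$ such that, for all $a>0$,

$$\kappa_0\min(a,\rho_0)\le f(a)-f(-a)\le 2a-\kappa_0\min(a,\rho_0).$$

Suppose that $\tilde h-h$ has oscillation $2a$ on $[-L,L]$. Choose $c$ so that $\tilde h-h+c$ has range $[-a,a]$ there, and put

$$z=h+f(\tilde h-h+c)-f(c).$$

Both $f$ and $\mathrm{id}-f$ are nondecreasing. Hence $z-h$ and $\tilde h-z$ have oscillation at most $2a-\kappa_0\min(a,\rho_0)$.

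Start with the list $(0,\mathrm{id})$ and repeatedly insert such a function between every pair of neighbours. The largest oscillation of a neighbouring difference tends to zero. All the functions vanish at $0$, so the claim follows. ∎

Given such a list and a section $f$ with $f(0)=0$, replace the list by the shorter list with entries $h_i+f(h_{i+1}-h_i)$. Repeat until one gate function remains. We call this the *pyramid* of $f$. The map $(v,u)\mapsto v+f(u-v)$ is 1-Lipschitz in the maximum norm, so neighbours stay within $\rho$ of each other on $[-L,L]$. Only the values of $f$ on $(-\rho,\rho)$ are used there.

**Lemma 3.** Let $L>0$ and $\gamma\in(0,1]$. The following gates exist, with the stated formulas valid for $|x-y|\le L$ and with constants $\sigma,\sigma'\in(0,1]$.

1. If some section is mixing on an interval, a gate computes $\sigma\big(y+F(x-y)\big)$. Here $F$ is Lipschitz, has difference quotients bounded below by a positive constant on $[-L,L]$, and is not affine on any neighbourhood of $0$.
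2. If both corners exist, gates compute $\sigma\max(x,y)$ and $\sigma'\min(x,y)$.

*Proof.* Let $f$ be a section with $f(0)=0$ that, on $(-\rho,\rho)$, is mixing, equals $\max(t,0)$, or equals $\min(t,0)$. We first build a gate $\sigma(y+H(x-y))$, with $H(0)=0$, such that $H$ has the same property on $[-2L,2L]$.

If $\gamma<1$, pass both inputs through $j-1$ corridor states before applying (2). This gives $\sigma=\gamma^j$ and $H(t)=f(\sigma t)/\sigma$, which works for large $j$.

If $\gamma=1$, apply Lemma 2 on $[-2L,2L]$ and let $H$ be the pyramid of $f$. For a max corner, $H(t)=\max_i h_i(t)=\max(t,0)$, and similarly for a min corner. If $f$ is mixing with constant $\kappa$, each increment of $H$ is a convex combination of the corresponding increments of the $h_i$. The weights of $h_0=0$ and $h_k=\mathrm{id}$ are at least $\kappa^k$. Hence $H$ is mixing.

This proves (2). For (1), if $H$ is not locally affine at some $t_0\in(-L,L)$, take $F=H(t_0+\cdot)$. Otherwise $H(t)=pt$ on $[-L,L]$, with $0<p<1$. Feed this gate the inputs $\gamma x$ and $\gamma y+f_*(\gamma(x-y))$, which differ by at most $|x-y|$. The resulting gate has scale $\sigma\gamma$ and

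$$F(t)=pt+(1-p)f_*(\gamma t)/\gamma.\qquad∎$$

### A.3 Values satisfy no linear relation

In this subsection, $W$ is a set of $m$ tasks within distance $K$ of each other, no two of which differ by a constant. We call $W$ *two-valued* if, at each goal, its tasks take at most two values.

Let $\mathcal X_N\subseteq\mathbb R^W$ consist of all vectors $(V_w(s)+c)_{w\in W}$, where $s$ is a state of an environment of size at most $N$ and $c\in\mathbb R$. We call these vectors *profiles*. Any two coordinates of a profile differ by at most $K$, since backups are 1-Lipschitz. Scalar functions act on profiles coordinatewise.

We use the following published result.

**Proposition 2.** *(Schwartz, 1947.)* Give the space of continuous functions $\mathbb R\to\mathbb C$ the topology of locally uniform convergence. Every closed translation-invariant linear subspace is the closed span of the functions $t^je^{\alpha t}$ that it contains, where $j\ge0$ is an integer and $\alpha\in\mathbb C$.

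If such a subspace contains $t^je^{\alpha t}$, it also contains $t^ie^{\alpha t}$ for $i\le j$, as these are linear combinations of its translates.

**Lemma 4.** There is an integer $C_0$, depending only on the class and $K$, with the following property. If $w,w'\in W$ and $w(g)-w(g')\ne w'(g)-w'(g')$, there is a continuous path $y(c)\in\mathcal X_{C_0}$, built using only the goals $g$ and $g'$, such that $y_w(c)=0$ and $y_{w'}(c)$ is not constant.

*Proof.* Let $x,y$ be the profiles of $g,g'$, and put $\delta=(x-y)_{w'}-(x-y)_w$. Then $0<|\delta|\le2K$. Consider

$$z(c)=\gamma y+f_*\big(\gamma(x-y)+c\big).$$

The path $z(c)-z_w(c)\mathbf 1$ has the required property unless $\gamma\delta$ belongs to

$$P=\{d:\ f_*(\cdot+d)-f_*\text{ is constant}\}.$$

The set $P$ is a closed subgroup of $\mathbb R$, and it is proper because $f_*$ is not affine. If $P=\{0\}$ we are done. Otherwise $P=d_0\mathbb Z$ with $d_0>0$, and $f_*(t+d)-f_*(t)=pd$ for all $d\in P$ and a fixed $p$. We have $0<p<1$, since $p\in\{0,1\}$ would force $f_*$ to be affine.

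While $\gamma\delta\in P$, replace $(x,y)$ by $(z(0),\gamma y)$. This costs two states and replaces $\delta$ by $p\gamma\delta$. The process stops at the latest when $0<|\gamma\delta|<d_0$, so the number of steps is bounded in terms of the class and $K$. ∎

**Lemma 5.** Put $N_0=(C_0+2)m$, or $N_0=(C_0+2)\lceil\log_{4/3}m\rceil$ if $W$ is two-valued. For every probe $\chi$ and every nonzero $\lambda\in\mathbb C^W$, the function

$$y\mapsto\sum_w\lambda_w\chi(y_w)$$

is not constant on $\mathcal X_{N_0}$.

*Proof.* Call $(\lambda,\chi)$ a *relation on $\mathcal X_N$* if $\lambda\neq0$ and this function is constant there. No relation has support of size one, because $\mathcal X_N$ is closed under adding constants.

Take a relation on $\mathcal X_N$, with $N\ge C_0+2$. We construct a relation on $\mathcal X_{N-C_0-2}$ with strictly smaller support. If $W$ is two-valued, the support shrinks to at most $3/4$ of its size. Iteration then proves the lemma.

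*Step 1: choose a section.* A corridor state shows that both $(\lambda,\chi)$ and $(\lambda,\chi(\gamma\,\cdot))$ are relations on $\mathcal X_{N-1}$. By Lemma 1, after possibly replacing $\chi$ by $\chi(\gamma\,\cdot)$, some section $f$ is not $\chi$-linear. Put

$$X=\gamma\mathcal X_{N-C_0-2},\qquad Y=\gamma\mathcal X_{C_0}.$$

By (2), the sum $\sum_w\lambda_w\chi\big(y_w+f(x_w-y_w)\big)$ is constant on $X\times Y$.

*Step 2: split the relation.* Let $a(v)=\chi(v)$ if $\chi$ is exponential, and $a(v)=1$ otherwise. For continuous $\varphi:\mathbb R\to\mathbb C$, define

$$B_\varphi(x,y)=\sum_w\lambda_w\,a(y_w)\,\varphi(x_w-y_w).$$

Let $\mathcal V$ consist of those $\varphi$ for which

$$B_\varphi(x,y)-B_\varphi(x',y)-B_\varphi(x,y')+B_\varphi(x',y')=0\tag{3}$$

for all $x,x'\in X$ and $y,y'\in Y$. This is a closed linear space. It is translation-invariant because $X$ is closed under adding constants. By Step 1 it contains $\chi\circ f$, which is outside $\operatorname{span}\{1,\chi\}$.

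Proposition 2 gives a function $t^je^{\alpha t}\in\mathcal V$ outside this span. Lowering $j$ if necessary, we find that $\mathcal V$ contains one of the functions $\varphi$ below.

| $\chi(t)$ | $\varphi(t)$ | $a(v)\varphi(u-v)$ |
|---|---|---|
| $e^{\zeta t}$ | $e^{\alpha t}$, $\alpha\notin\{0,\zeta\}$ | $e^{\alpha u}e^{(\zeta-\alpha)v}$ |
| $e^{\zeta t}$ | $t$ | $ue^{\zeta v}-ve^{\zeta v}$ |
| $e^{\zeta t}$ | $te^{\zeta t}$ | $-e^{\zeta u}v+ue^{\zeta u}$ |
| $\zeta t$ | $e^{\alpha t}$, $\alpha\ne0$ | $e^{\alpha u}e^{-\alpha v}$ |
| $\zeta t$ | $t^2$ | $-2uv+u^2+v^2$ |

Each entry in the last column is a product $\chi_1(u)\chi_2(v)$ of two probes, plus terms depending on one variable only. Those terms cancel in (3). Thus, for any $y,y'\in Y$, the coefficients

$$\lambda'_w=\lambda_w\big(\chi_2(y_w)-\chi_2(y'_w)\big)$$

make $\sum_w\lambda'_w\chi_1(x_w)$ constant on $X$.

*Step 3: shrink the support.* No two tasks differ by a constant, so there are goals $g,g'$ such that $w(g)-w(g')$ is not constant on the support of $\lambda$. Choose $w$ in the support with the most frequent pair $(w(g),w(g'))$. Choose $w'$ in the support with $w'(g)-w'(g')\ne w(g)-w(g')$.

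By Lemma 4 there are $y,y'\in Y$, built on $g,g'$, with $y_w=y'_w=0$ and $\chi_2(y_{w'})\ne\chi_2(y'_{w'})$. Then $\lambda'_{w'}\neq0$, while $\lambda'$ vanishes at every task that agrees with $w$ on $g,g'$. If $W$ is two-valued, this removes at least a quarter of the support. The pair $(\lambda',\chi_1(\gamma\,\cdot))$ is the required relation. ∎

### A.4 Independence of optimal values

Let $\mu=\sum_j a_j\delta_{u_j}$ be a finitely supported measure, written with distinct atoms and nonzero weights. A function $\varphi$ *satisfies $\mu$ on an interval* if $\sum_j a_j\varphi(u_j+c)=0$ whenever all the points $u_j+c$ lie in that interval.

**Lemma 6.** Let $\mathcal R$ be a set of finitely supported measures, each with total mass zero and support of diameter at most $\ell$. Suppose that a nonconstant continuous function $\varphi$ on $[-\ell,\ell]$ satisfies every member of $\mathcal R$ there. Then some probe satisfies every member of $\mathcal R$ on $\mathbb R$.

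*Proof.* We may assume that some $\mu_1\in\mathcal R$ is nonzero. It has atoms $u_1<\dots<u_r$ with $r\ge2$. Its equation expresses $\varphi(u_r+c)$ through values at least $u_r-u_{r-1}$ to the left. It also expresses $\varphi(u_1+c)$ through values at least $u_2-u_1$ to the right. These recursions extend $\varphi$, in steps of fixed length, to a function satisfying $\mu_1$ on $\mathbb R$. The extension is continuous, because the equation already holds at each endpoint from which we extend.

For $\mu\in\mathcal R$, the function $c\mapsto\int\varphi(u+c)\,d\mu(u)$ also satisfies $\mu_1$ on $\mathbb R$. It vanishes on a closed interval of length $\ell\ge u_r-u_1$, so the same recursions make it vanish everywhere.

The continuous functions satisfying all of $\mathcal R$ on $\mathbb R$ thus form a closed translation-invariant space with a nonconstant member. By Proposition 2, this space contains $t$ or some $e^{\zeta t}$ with $\zeta\ne0$. ∎

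*Proof (Theorem 1).* The case $m=1$ needs one corridor state, so let $m\ge2$. If $\gamma<1$, add a corridor state leading to a goal $g_0$, and treat it as an extra goal with reward $\gamma w(g_0)$. Two distinct tasks then no longer differ by a constant. This preserves the bound $K$ and the property of being two-valued. We may therefore use Appendix A.3 for every $\gamma$.

Set $\ell=2K$ and $L=3\ell$. By Lemma 1 there are two cases.

**Case 1: both corners exist.** Let $\bar u$ denote the mean of the coordinates of $u$. For terminal rewards $w$, consider

$$\max_{u\in W}\ \min_{g}\ \big(w(g)-u(g)+\bar u+\theta_u\big).\tag{4}$$

For $w\in W$ and $\|\theta\|_\infty\le K$, any two of the inner terms differ by at most $5K<L$. Balanced binary trees of the gates in Lemma 3(2) therefore compute a fixed positive multiple of (4). We repeat inputs where necessary to balance the trees. The size is $O(mn)$.

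If $u\ne w$, then $w-u$ is not constant, so $\min_g(w(g)-u(g))+\bar u<\bar w$. For small $\theta$, expression (4) consequently equals $\bar w+\theta_w$. The derivative of $\Phi$ at $0$ is a positive multiple of the identity.

**Case 2: some section is mixing.** Fix the gate $\sigma(y+F(x-y))$ of Lemma 3(1). For $r=1,\dots,m$ we construct an environment whose edge rewards depend affinely on $\theta\in\mathbb R^r$. At a distinguished state, its profile $\Phi_r(\theta)$ will be differentiable at $0$. The range $E_r$ of the derivative will have dimension $r$ and contain $\mathbf 1$. For $r=1$, take a corridor state with a variable reward.

Suppose that $r<m$. Put $x=\Phi_r(0)$ and choose a nonzero real vector $\lambda\perp E_r$. In particular, $\sum_w\lambda_w=0$.

We claim that there are $y\in\mathcal X_{N_0}$ and $c\in\mathbb R$ such that all the numbers $t_w=x_w-y_w+c$ are points of differentiability of $F$ in $(-L,L)$, and

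$$\sum_w\frac{\lambda_w}{F'(t_w)}\ne0.\tag{5}$$

Suppose not. The function $1/F'$ is defined almost everywhere on $(-L,L)$ and is bounded there. It is not almost everywhere constant near $0$. By Lebesgue's differentiation theorem, for some $0<\epsilon<\ell$ the continuous function

$$\varphi(t)=\frac1{2\epsilon}\int_{t-\epsilon}^{t+\epsilon}\frac{du}{F'(u)}$$

is not constant on $[-\ell,\ell]$.

For $y\in\mathcal X_{N_0}$ define $\mu_y=\sum_w\lambda_w\delta_{x_w-y_w}$. It has total mass zero, and the points $x_w-y_w$ lie within $\ell$ of each other. If $\mu_y\neq0$ and a translate of its support lies in $[-\ell,\ell]$, then the same translate of all these points lies in $[-2\ell,2\ell]$. The sum in (5) therefore vanishes for almost every further shift of size at most $\epsilon$. Averaging over these shifts shows that $\varphi$ satisfies $\mu_y$ on $[-\ell,\ell]$.

Lemma 6 now gives a single probe $\chi$ such that

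$$\sum_w\lambda_w\chi(x_w-y_w)=0\qquad\text{for all }y\in\mathcal X_{N_0}.$$

If $\chi(t)=\zeta t$, then $\sum_w\lambda_wy_w$ is constant on $\mathcal X_{N_0}$. If $\chi(t)=e^{\zeta t}$, then $\sum_w(\lambda_we^{\zeta x_w})e^{-\zeta y_w}$ is constant there. Both contradict Lemma 5, which proves the claim.

Attach the gate to the current environment and to a separate environment realizing $y$, with only the goals shared. Add a new parameter $b$ to its output. For $\theta$ near $0$ the profile is

$$\Phi_{r+1}(\theta,b)=\sigma\big(y+F(\Phi_r(\theta)+c-y)\big)+b\mathbf 1.$$

This map is differentiable at $0$, and the range of its derivative is

$$E_{r+1}=DE_r+\mathbb R\mathbf 1,\qquad D=\sigma\operatorname{diag}\big(F'(t_w)\big).$$

The matrix $D$ is invertible. By (5), $D^{-1}\mathbf 1$ is not orthogonal to $\lambda$, so $\mathbf 1\notin DE_r$. Hence $\dim E_{r+1}=r+1$.

Take $\Phi=\Phi_m$. Each step adds $N_0+O(1)$ states. The total size is $O(m^2)$ in general, and $O(m\log m)=O(mn)$ for Boolean tasks.

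**The image contains a neighbourhood.** In both cases $\Phi$ is continuous and has an invertible derivative $J$ at $0$. Put $\Psi=J^{-1}(\Phi-\Phi(0))$. For small $\rho>0$ we have $\|\Psi(\theta)-\theta\|\le\rho/2$ on the closed ball of radius $\rho$. If $\|z\|\le\rho/2$, the map $\theta\mapsto z+\theta-\Psi(\theta)$ sends this ball into itself. Brouwer's theorem gives a fixed point, at which $\Psi(\theta)=z$. ∎

### A.5 The dichotomy and its corollaries

*Proof (Theorem 2).* A task determines every equivalent task. Conversely, suppose that $u$ is equivalent to no member of $\mathcal L$. Apply Theorem 1 to $u$ together with one representative of each equivalence class in $\mathcal L$. We can then vary $V_u(s)$ over an interval while keeping all library values at $s$ fixed. So $\mathcal L$ does not determine $u$.

The Boolean tasks form $2^n$ equivalence classes when $\gamma<1$. When $\gamma=1$, only the empty and universal tasks are equivalent, which leaves $2^n-1$ classes. Proposition 1 gives the linear case. ∎

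*Proof (Corollary 1).* Use the environments from the preceding proof, and write $f_*(t)=T(v+te_i)$. Add a new state $s$ with backup $T$. Send outcome $i$ through $d$ corridor states to the distinguished state of Theorem 1, and send the other outcomes to a goal. Choose the new edge rewards so that, for task $u$, the argument of $T$ is $v+te_i$ with

$$t=\gamma^{d+1}\big(\Phi_u(\theta)-\Phi_u(0)\big).$$

We can move $t$ over an interval around $0$ while fixing the library coordinates of $\Phi$. This fixes all library values within $d$ steps of $s$.

Since $f_*$ is not affine on this interval, the interval contains points of differentiability $t_1,t_2$ with $f_*'(t_1)\ne f_*'(t_2)$. An optimal action $(p,r)$ at $t_j$ defines an affine minorant of $f_*$ that has slope $p_i$ and touches $f_*$ at $t_j$. Thus $p_i=f_*'(t_j)$, and no action is optimal at both points. ∎

*Proof (Corollary 2).* Let $m$ be the stated minimum and suppose that $d<m$. Apply Theorem 1 to $m$ inequivalent Boolean tasks.

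If the encoding is continuous, the Borsuk–Ulam theorem gives, on every sphere around $0$ in $\mathbb R^m$, points $\pm\theta$ at which $s$ has the same encoding. On a small sphere, however, $\Phi(\theta)-\Phi(-\theta)=2J\theta+o(\|\theta\|)\ne0$. The decoder cannot be correct at both points.

Under the second assumption, the decoder's outputs for these $m$ tasks lie in a countable union of Lipschitz images of subsets of $\mathbb R^d$. This set has measure zero in $\mathbb R^m$, whereas the image of $\Phi$ contains an open set. ∎

### A.6 Approximate composition with finite action sets

*Proof (Theorem 3).* (1) All sections are convex and piecewise affine, so there is no min corner. By Lemma 1 there are a section $f$ and $\rho>0$ such that, for $|t|<\rho$,

$$f(t)=pt,\qquad f_*(t)=\max(\alpha t,\beta t),$$

with $0<p<1$ and $0\le\alpha<\beta\le1$.

Fix $L$ and take the list from Lemma 2. Extend it to positions $0,\dots,R$ by placing $h_0$ at position $j$, with copies of $0$ before the list and copies of the identity after it. Let $A_q(t)$ be the expected value of the entry at a $\mathrm{Binomial}(R,q)$ position.

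On $[-L,L]$, the pyramid of $f$ equals $A_p$. Take $j=\lfloor pR\rfloor$ and let $R\to\infty$. By the central limit theorem, $A_p(t)\to t/2$ uniformly on this interval.

The pyramid of $f_*$ is at least $\max(A_\alpha,A_\beta)$ and at most $\max(0,t)$ on $[-L,L]$. Take $j=\lfloor(\alpha+\beta)R/2\rfloor$. By the law of large numbers, $A_\alpha(t)\to0$ and $A_\beta(t)\to t$ uniformly.

Gates thus approximate $(x+y)/2$ and $\max(x,y)$ uniformly on bounded sets. The optimal value of a finite acyclic undiscounted MDP is $\max_\pi(b_\pi+p_\pi\cdot w)$. Here $\pi$ ranges over its finitely many deterministic policies, $b_\pi$ is the expected nonterminal reward, and $p_\pi$ is the distribution of the goal reached. Repeated averaging produces every probability vector with dyadic entries, and these approximate each $p_\pi$. Gates are 1-Lipschitz, so errors add when they are composed. This proves (1).

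(2) Measure values in units where $r_\varnothing=0$ and $r_{\mathcal U}=1$. Choose an integer $q$ with $4/q<1-2\varepsilon$, and form $B=\lfloor n/q\rfloor$ disjoint blocks of $q$ goals. Draw a set by taking one uniformly random goal from each block. By Hoeffding's inequality, two independent sets share more than $2B/q$ goals with probability at most $e^{-2B/q^2}$. A union bound gives $M=\lfloor e^{B/q^2}\rfloor$ sets $S_1,\dots,S_M$ whose pairwise intersections have size at most $2B/q$.

For nonempty $I\subseteq\{1,\dots,M\}$, consider the one-step MDP whose action $i\in I$ leads to a uniformly random goal of $S_i$. Its value for task $S_i$ is $1$ if $i\in I$, and at most $2/q$ otherwise. By (1), an environment of the class approximates all its Boolean values within $1/q$.

For two different sets $I$, these environments differ on some Boolean task by at least $1-4/q>2\varepsilon$. They need different encodings. There are $2^M-1$ of them, so at least $M-1=2^{\Omega(n)}$ bits are required. ∎
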